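# Shaped Extrapolation for Large-batch Training: The Optimal Rate of Smoothing with Averaged Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In large-batch training, each worker computes a gradient and only the average is communicated. Extrapolation and randomized smoothing keep this pattern but let each worker perturb its evaluation point. We ask how many rounds such perturbations can save on Lipschitz convex losses in dimension $d$.

The best known guarantee with $K$ workers, $O(d^{1/4}/\epsilon+1/(K\epsilon^2))$ rounds, dates from 2012. We improve it to $\tilde O(d^{1/3}\epsilon^{-2/3}+1/(K\epsilon^2))$ by shaping the noise covariance with past averaged gradients. This rate was previously known only for methods that process the workers' gradients individually.

For $1/d\le\epsilon\le d^{-1/4}$ we prove a matching lower bound for a class of methods that contains extrap-SGD, Gaussian smoothing and our method. We also show that methods based on isotropically smoothed gradients need $\tilde\Omega(\min\{d^{3/10}\epsilon^{-4/5},d\})$ rounds, so shaping the noise gains a polynomial factor.

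## 1 Introduction

Adding workers to mini-batch SGD reduces the number of rounds only up to a critical batch size. To scale further, Lin, Kong, Stich and Jaggi (2020) propose *extrapolated SGD*. Every worker evaluates its gradient at a perturbed copy of the model, and the gradients are averaged as usual. They report that perturbations built from past gradients compare favorably with isotropic noise, and they attribute the gain to smoothing. Their convergence bounds, however, do not improve on those of mini-batch SGD.

For smooth non-convex losses in high dimension, parallel queries cannot beat the round count of gradient descent (Zhou et al., 2025). The classical setting in which smoothing does save rounds is that of non-smooth convex losses. We study two questions in that setting: *How far can perturbations raise the critical batch size when only the averaged gradient is communicated? Do perturbations informed by past gradients beat isotropic noise?*

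Our contributions are as follows.

- We propose Shape-SGD, which needs $\tilde O(d^{1/3}\epsilon^{-2/3}+1/(K\epsilon^2))$ rounds. Each round uses one stochastic gradient per worker and one plain average.
- We prove a matching lower bound for *extrapolation methods* (Definition 3.1), which determines their critical batch size.
- We prove a polynomially larger lower bound for isotropic Gaussian smoothing with arbitrary adaptive radii.

| Perturbation | Rounds for large $K$ | At $\epsilon=d^{-1/2}$ |
|---|---|---|
| None, or past gradients only | $\Omega(\min\{\epsilon^{-2},d\})$ (classical) | $d$ |
| Isotropic (Duchi et al., 2012) | $O(d^{1/4}\epsilon^{-1})$ | $d^{3/4}$ |
| Isotropic (Theorem 4.6) | $\tilde\Omega(\min\{d^{3/10}\epsilon^{-4/5},d\})$ | $d^{7/10}$ |
| Shaped (Theorems 4.2 and 4.4) | $\tilde\Theta(d^{1/3}\epsilon^{-2/3})$ | $d^{2/3}$ |

*Table 1: Rates for $1/d\le\epsilon\le d^{-1/4}$, with unit Lipschitz constant and radius.*

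## 2 Related Work

**Smoothing in large-batch training.** Wen et al. (2018) and Haruki et al. (2019) perturb the model with isotropic noise and gradient noise, respectively. Lin et al. (2020) unify these choices with extragradient steps.

**Smoothing in classical optimization.** Duchi, Bartlett and Wainwright (2012) combine isotropic noise with acceleration. To our knowledge, their rate has not been improved for averaged gradients, except by cutting-plane methods at high accuracy. Scaman et al. (2018) use it for optimization over networks. The survey of Gasnikov et al. (2026) lists the optimality of this iteration count as unknown.

**Parallel convex optimization.** Bubeck et al. (2019) attain $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds, and Carmon et al. (2023) do so with a near-optimal number of samples. Between rounds, these methods repeatedly reweight the individual gradients, which cannot be done from an average. Our lower bounds build on the chains of Nemirovski (1994) and on the idea of a masking "wall" from Bubeck et al.

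**Extragradient methods and learned curvature.** Our method uses several known tools:

- accelerated proximal extragradient steps (Monteiro and Svaiter, 2013), restricted to small balls (Carmon et al., 2020);
- the Hessian stability of Gaussian convolutions (Jambulapati, Sidford and Tian, 2024);
- recursive regularization (Allen-Zhu, 2018);
- matrix exponentiated updates (Tsuda et al., 2005).

Charging failed steps to the improvement of a matrix model appears in Jiang and Mokhtari (2023) and Karmarkar et al. (2025). Our new step is to tie the curvature model to the noise covariance. Convexity then bounds the number of corrections, however much the Hessian changes along the trajectory.

## 3 Optimization with Shaped Extrapolation

**Problem Setting and Notation.** We minimize a convex $f:\mathbb R^d\to\mathbb R$, starting at the origin. In round $t$, worker $k\in\{1,\dots,K\}$ picks a point $x_t^k$ and computes a stochastic subgradient $g_t^k$ there on a fresh sample. The only communication is that all workers learn
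$$\bar g_t=\frac1K\sum_{k=1}^K g_t^k .$$
We write $\|v\|_M^2=v^\top Mv$. The matrix $(\Theta)_+$ is $\Theta$ with its negative eigenvalues set to zero. Tildes hide polylogarithmic factors. In this section, gradients and a minimizer have norm at most $1$.

### 3.1 Learning Curvature through the Perturbation

For a target accuracy $\epsilon\le1/2$, set
$$\rho=\frac{\epsilon}{2\sqrt d},\qquad p=C\log\frac d\epsilon,\qquad r=\frac{\eta\rho}{p},\qquad N=r^{-2/3}+\frac{C'p^3}{K\epsilon^2}.$$
Here $\eta$ is a small absolute constant and $C,C'$ are large ones. We also use a tolerance $\tau=e^{-\Theta(p)}$ and an inner step count $n=\Theta(p)$.

A matrix $\Theta\succeq0$ defines the noise covariance and the smoothed loss:
$$\Sigma_\Theta=\rho^2(I-\Theta/p),\qquad F_\Theta(y)=\mathbb E_{\zeta\sim\mathcal N(0,\Sigma_\Theta)}f(y+\zeta).$$
We write $\hat g(y)$ for the outcome of a fresh round in which the workers draw their points independently from $\mathcal N(y,\Sigma_\Theta)$. It is an unbiased estimate of $\nabla F_\Theta(y)$.

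The same matrix defines a Hessian model $B$, proportional to $e^\Theta-I$, which preconditions an implicit gradient step. If the preconditioner fails, we obtain a *witness*: a direction in which $F_\Theta$ is much sharper or much flatter than the model predicts.

Removing noise along a sharp direction lowers $F_\Theta$ substantially. Restoring noise along a flat direction raises it only slightly. Both corrections therefore decrease a common potential.

**Algorithm 1: Shape-SGD**

1. Set $x=z=0$, $A=1$ and $\Theta=0$.
2. While $A<8/\epsilon$:
   - **(a) Step length.** If Attempt$(1/N)$ accepts, put $h^-=1/N$. Otherwise bisect $[0,1/N]$, keeping an accepted left endpoint $h^-$ and a rejected right endpoint $h^+$, until $h^+-h^-\le\tau$. The value $0$ counts as accepted, with point $x$.
   - **(b) Momentum.** Let $x$ be the point accepted at $h^-$. Set $A\leftarrow A/(1-h^-)$ and then $z\leftarrow z-h^-A\,\hat g(x)$.
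   - **(c) Shaping.** If the attempt at $h^+$ returned a sharp witness $u$, set $\Theta\leftarrow\Theta+\eta uu^\top$. If it returned a flat witness $u$, set $\Theta\leftarrow(\Theta-\eta uu^\top)_+$.
3. Output $x$.

**Algorithm 2: Attempt$(h)$**

1. Set
$$c=x+h(z-x),\qquad \lambda_h=\frac{1-h}{h^2A},\qquad B=\frac{N^2}{A}(e^\Theta-I).$$
   Let $X$ be the ball of radius $r$ around $c$. Put $w=c$, $\mu=\lambda_h$ and $P=F_\Theta+\frac{\lambda_h}2\|\cdot-c\|^2$.
2. Repeat the following *stage*, with $M=B+\mu I$ and $y_0=w$:
   - For $i=0,\dots,n-1$, let $\hat\nabla_i$ be $\nabla P(y_i)$ with $\nabla F_\Theta$ replaced by $\hat g$, and set
$$y_{i+1}=\arg\min_{y\in X}\ \langle\hat\nabla_i,y-y_i\rangle+181\|y-y_i\|_M^2 .$$
   - For the unit direction $u$ of each nonzero difference $y_i-y_j$, compute
$$q=\mu+\langle u,\hat g(c+ru)-\hat g(c)\rangle/r .$$
     If $q>60\,u^\top Mu$, reject with the *sharp witness* $u$. If $q<u^\top Mu/60$, reject with the *flat witness* $u$.
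   - Set $w=y_{n-1}$. If $\mu\ge\|B\|$, leave the loop. Otherwise add $\frac\mu2\|\cdot-w\|^2$ to $P$ and double $\mu$.
3. If $\|w-c\|\le r/2$, accept $w$. Otherwise reject as *far*.

The state is a function of the past averages, so each worker can maintain it without further communication.

### 3.2 A Unified Class of Extrapolation Methods

Our first lower bound extends the usual linear-span model by allowing fresh noise.

**Definition 3.1.** Let $S_t^k$ be the span of $\bar g_1,\dots,\bar g_{t-1}$ and $g_1^k,\dots,g_{t-1}^k$. An algorithm is an *extrapolation method* if it satisfies two conditions:

- Given the history before round $t$, the law of $x_t^k$ is invariant under every orthogonal map that fixes $S_t^k$ pointwise.
- The output lies in the span of the averaged gradients.

This class contains mini-batch SGD with any momentum, extrap-SGD and its gradient-noise variant, and smoothing with Gaussian or spherical noise. It also contains Shape-SGD, whose centers and the range of whose $\Theta$ lie in the span of past averages. It excludes coordinate-dependent rules, such as Adam, and the reuse of old random vectors.

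## 4 Theoretical Analysis of Smoothing and Shape-SGD

**Assumption 1 (Convexity).** The function $f$ is convex and has a minimizer $x^\star$ with $\|x^\star\|\le R$. We write $f^\star=f(x^\star)$.

**Assumption 2 (Unbiased Bounded Gradients).** A stochastic gradient $g$ at $x$ satisfies $\mathbb Eg\in\partial f(x)$ and $\|g\|\le G$.

We state all results for $G=R=1$. The general case follows by replacing $\epsilon$ with $\epsilon/(GR)$.

### 4.1 Convergence of Shape-SGD

We first recall the guarantee for isotropic noise.

**Theorem 4.1 (Duchi et al., 2012).** Under Assumptions 1–2, accelerated SGD with isotropic smoothing reaches expected error $\epsilon$ in $O\big(d^{1/4}/\epsilon+1/(K\epsilon^2)\big)$ rounds.

This beats the $O(\epsilon^{-2})$ rounds of plain SGD only when $\epsilon\ll d^{-1/4}$. Our main result improves the first term throughout that range, up to logarithms. It is proved in Appendix A.

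**Theorem 4.2 (Convergence of Shape-SGD).** Under Assumptions 1–2, let $K\ge1$ and $\epsilon\le1/2$. With probability at least $0.9$, Algorithm 1 returns $x$ with $f(x)-f^\star\le\epsilon$ after
$$\tilde O\left(\frac{d^{1/3}}{\epsilon^{2/3}}+\frac1{K\epsilon^2}\right)$$
rounds. The hidden factor is polynomial in $\log(d/\epsilon)$.

**Remark 4.3.** The theorem counts rounds and gradients. Each worker also stores the span of the $T$ past averages and does linear algebra in it, which takes $O(dT)$ memory. We have not optimized constants or logarithmic factors.

### 4.2 Limits of Extrapolation

The two lower bounds below are proved in Appendix B.

**Theorem 4.4 (Lower bound for extrapolation methods).** Let $\epsilon\le1/12$ and $d\ge C_0\log(2Kd)$, for an absolute constant $C_0$. There is an instance with exact subgradients, satisfying Assumptions 1–2, on which every extrapolation method needs
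$$\Omega\left(\min\left\{\frac1{\epsilon^2},\ \Big(\frac{d}{\log(2Kd)}\Big)^{1/3}\frac1{\epsilon^{2/3}},\ d\right\}\right)$$
rounds to reach error $\epsilon$ with probability $1/2$.

Stochastic convex optimization requires $\Omega(\epsilon^{-2})$ samples, and SGD attains this bound (Nemirovski and Yudin, 1983). Together with Theorems 4.2 and 4.4, this gives the following.

**Corollary 4.5 (Critical batch size).** For $1/d\le\epsilon\le1/12$ and $K\le\mathrm{poly}(d)$, the optimal number of rounds among extrapolation methods is
$$\tilde\Theta\left(\frac1{K\epsilon^2}+\min\Big\{\frac1{\epsilon^2},\frac{d^{1/3}}{\epsilon^{2/3}}\Big\}\right).$$
Linear speedup therefore ends at $K=\tilde\Theta(\max\{1,d^{-1/3}\epsilon^{-4/3}\})$.

To isolate the effect of shaping, we define an *isotropic method* as follows. In each round it picks a radius $\sigma>0$ and a center $y$ in the span of its past answers. It receives a vector within distance $\delta$ of $\mathbb E\nabla f(y+\sigma Z)$, where $Z\sim\mathcal N(0,I)$. Its output lies in the span of the answers, and it must succeed for all admissible answers.

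**Theorem 4.6 (Isotropic noise is suboptimal).** Let $0<\delta\le1/2$, $\epsilon\le d^{-1/4}$ and $d\ge C_0\log(d/\delta)$. There is a $1$-Lipschitz function satisfying Assumption 1 on which every isotropic method needs
$$\frac{\min\{d^{3/10}\epsilon^{-4/5},\,d\}}{\mathrm{polylog}(d/\delta)}$$
rounds to reach error $\epsilon$.

**Remark 4.7.** Shape-SGD also tolerates adversarial errors of size $1/\mathrm{poly}(d/\epsilon)$, as shown at the end of Appendix A. The separation is thus due to the shape of the noise alone. Perturbations made only of past gradients never leave the span of those gradients, so the classical $\Omega(\min\{\epsilon^{-2},d\})$ bound applies to them. Neither ingredient attains the optimal rate by itself.

## 5 Conclusion

Perturbing the workers' evaluation points raises the critical batch size on Lipschitz convex losses to $\tilde\Theta(d^{-1/3}\epsilon^{-4/3})$ for $1/d\le\epsilon\le d^{-1/4}$, with the communication pattern of mini-batch SGD. The optimal method uses fresh noise and reduces it along directions that past gradients reveal to be sharp.

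Our lower bounds apply to the stated classes of methods. We leave open whether unrestricted algorithms can do better with averaged gradients. We make no claim about non-convex losses or empirical performance.

## A Convergence Proof for Shape-SGD

Let $C_1\ge1$ be the absolute constant from Lemma A.3, and put
$$\lambda=\frac{N^2}{A},\qquad \bar\delta=\frac{\epsilon\sqrt N}{512},\qquad \delta=\frac{\bar\delta}{C_1p}.$$
We choose $C$ last, large enough that $N$, $1/r$ and $1/\delta$ are at most $e^{p/2}$. During an attempt we have $A<8/\epsilon$, $h\le1/N\le1/2$ and $N^3r^2\ge1$. Hence
$$\lambda_h\ge\lambda/2,\qquad \bar\delta\le\lambda_hr/32.\tag{1}$$

The lemmas below assume three conditions, which are verified in Section A.1:

- every estimate $\hat g$ has error at most $\delta$;
- $0\preceq\Theta\preceq(p/2-1)I$;
- $\|z-x\|\le e^{O(p)}$.

We use the potential
$$\Phi=A\,(F_\Theta(x)-f^\star)+\tfrac12\|z-x^\star\|^2+\frac{N^2\rho^2}{2p}\operatorname{tr}(e^\Theta-I-\Theta).$$
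Jensen's inequality and Lipschitz continuity give $f\le F_\Theta\le f+\epsilon/2$. All three terms of $\Phi$ are therefore nonnegative.

The first lemma extends an argument of Jambulapati et al. (2024) to changes of covariance.

**Lemma A.1 (Stability).** Let $\|y-c\|\le2r$, $\|u\|=1$, $|t|\le\eta$ and $\mu\ge\lambda/2$. Put $H=\nabla^2F_\Theta(c)$ and $H'=\nabla^2F_{\Theta+tuu^\top}(y)$. Then
$$\tfrac12(H+\mu I)\preceq H'+\mu I\preceq2(H+\mu I).$$

*Proof.* Let $f_0$ be the convolution of $f$ with $\mathcal N(0,\rho^2I/4)$. Gaussian integration by parts gives $0\preceq\nabla^2f_0\preceq(2/\rho)I$. Put $\Gamma=\Sigma_\Theta-\rho^2I/4\succeq\rho^2I/4$. Then $H$ and $H'$ are the means of $\nabla^2f_0$ under $\mathcal N(c,\Gamma)$ and $\mathcal N(y,\Gamma-t\rho^2uu^\top/p)$.

An affine change of variables turns these laws into $\mathcal N(0,I)$ and $\mathcal N(m,I+svv^\top)$, with $\|v\|=1$ and $\|m\|,|s|\le4\eta/p$. Their log density ratio at $\xi$ is
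$$-\tfrac12\log(1+s)+\langle m,\xi\rangle-\tfrac12\|m\|^2+\frac{s}{2(1+s)}\langle v,\xi-m\rangle^2 .$$
Suppose the projection of $\xi$ onto $\operatorname{span}(m,v)$ has norm at most $3\sqrt p$. Then this expression is $O(\eta)$, hence at most $\log2$ in absolute value for small $\eta$. The remaining set has probability at most $e^{-p}$ under either law.

Thus $H'\preceq2H+(2/\rho)e^{-p}I$, and the same holds with $H$ and $H'$ exchanged. Finally, $(2/\rho)e^{-p}\le\lambda/2\le\mu$ for large $C$. ∎

For a tested direction $u$, let $Q=u^\top(\nabla^2F_\Theta(c)+\mu I)u\ge\mu$. Without estimation error, $q$ would be the average of $u^\top(\nabla^2F_\Theta+\mu I)u$ over the segment from $c$ to $c+ru$. By (1), the error is at most $2\delta/r\le\mu/16$. Lemma A.1 therefore gives
$$Q/3\le q\le3Q.\tag{2}$$
Note that $\nabla^2P=\nabla^2F_\Theta+\mu I$. So if $u$ passes the test, a second application of Lemma A.1 yields
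$$\tfrac1{360}\,u^\top Mu\le u^\top\nabla^2P(y)u\le360\,u^\top Mu\qquad\text{for all }y\in X.\tag{3}$$

**Lemma A.2 (One stage).** If a stage finds no witness, its output $w$ satisfies
$$\langle\nabla P(w),w-y\rangle\le182\|w-y\|_M^2+O(\delta^2/\mu)\qquad\text{for all }y\in X.\tag{4}$$

*Proof.* Put $e_0=360\delta^2/\mu$. Since $M\succeq\mu I$, every vector $v$ satisfies
$$\delta\|v\|\le\tfrac1{1440}\|v\|_M^2+e_0.\tag{5}$$
For $v=y_j-y_i$, Taylor's formula with (3) and (5) gives
$$\langle\hat\nabla_i,v\rangle+\tfrac1{1440}\|v\|_M^2-e_0\ \le\ P(y_j)-P(y_i)\ \le\ \langle\hat\nabla_i,v\rangle+181\|v\|_M^2+e_0 .$$
Let $-D_i$ be the minimum value in the definition of $y_{i+1}$, and put $a_i=P(y_i)-P(y_n)$. The upper inequality gives $a_{i+1}\le a_i-D_i+e_0$.

Let $\theta=1/(181\cdot1440)$. Evaluating the model at the feasible point $y_i+\theta(y_n-y_i)$ and using the lower inequality gives $D_i\ge\theta(a_i-e_0)$. Therefore
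$$a_{i+1}\le(1-\theta)a_i+2e_0 .$$
We have $a_0\le2r(1+2\mu r)\le e^{O(p)}e_0$. A suitable $n=\Theta(p)$ thus gives $a_{n-1}\le3e_0/\theta$. Since $a_n=0$, it follows that $D_{n-1}\le a_{n-1}+e_0=O(\delta^2/\mu)$. The definition of $D_{n-1}$ and (5) now give (4). ∎

**Lemma A.3 (One attempt).** An attempt uses $O(p^3)$ rounds. Let $P_0=F_\Theta+\frac{\lambda_h}2\|\cdot-c\|^2$. If no witness is found, the final point $w$ satisfies
$$\langle\nabla P_0(w),w-y\rangle\le\bar\delta\,\|w-y\|\qquad\text{for all }y\in X\text{ with }\|w-y\|\ge r/8.\tag{6}$$
In particular, an accepted point has $\|\nabla P_0(w)\|\le\bar\delta$.

*Proof.* Index the stages by $j=0,\dots,J$, with data $P_j,\mu_j,M_j$ and outputs $w_j$. Since $\|B\|\le\lambda e^{p/2}$, we have $J=O(p)$. Each stage uses $O(n^2)$ rounds.

The difference $v=w_{j+1}-w_j$ was tested in stage $j+1$. Also $\nabla P_{j+1}(w_j)=\nabla P_j(w_j)$ and $M_j\preceq M_{j+1}$. Apply (4) at $w_{j+1}$ with $y=w_{j+1}-\theta v$, and at $w_j$ with $y=w_j+\theta v$. Together with (3), this gives
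$$\tfrac1{360}\|v\|_{M_{j+1}}^2\le\langle\nabla P_{j+1}(w_{j+1})-\nabla P_j(w_j),v\rangle\le364\,\theta\|v\|_{M_{j+1}}^2+O(\delta^2/\mu_j).$$
As $364\theta<1/700$, we obtain $\|v\|=O(\delta/\mu_j)$. The $\mu_j$ double, so $\|w_J-w_j\|=O(\delta/\mu_j)$. Consequently,
$$\|\nabla P_J(w_J)-\nabla P_0(w_J)\|\le\sum_{j<J}\mu_j\|w_J-w_j\|=O(p\delta).$$

In the last stage, $M_J\preceq2\mu_JI$. Given $y$ as in (6), apply (4) to the point at distance $\delta/\mu_J\le r/8$ from $w=w_J$ in the direction of $y$. This gives $\langle\nabla P_J(w),w-y\rangle\le O(\delta)\|w-y\|$.

Adding the two estimates proves (6) with $C_1p\delta=\bar\delta$, for an absolute constant $C_1$. If $\|w-c\|\le r/2$, then $w-y$ in (6) can have any direction, which gives the last claim. ∎

**Lemma A.4 (Momentum step).** Suppose step (b) uses $h=h^->0$, with center $c$ and accepted point $w$. Put $A'=A/(1-h)$ and $a=hA'=A'-A$. Let $e$ be the error of the fresh estimate $\hat g(w)$. Then the step changes $\Phi$ by at most
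$$\frac{a\epsilon}2+3a^2\bar\delta^2-a\langle e,z-x^\star\rangle-\frac{\|w-c\|^2}{4h^2}.$$

*Proof.* Write $F=F_\Theta$ and $g=\nabla F(w)$. Convexity and $A'c=Ax+az$ give
$$A'F(w)-AF(x)-aF(x^\star)\le A'\langle g,w-c\rangle+a\langle g,z-x^\star\rangle .$$
Add the change of $\frac12\|z-x^\star\|^2$ and use $F(x^\star)\le f^\star+\epsilon/2$. The change of $\Phi$ is then at most
$$\frac{a\epsilon}2-a\langle e,z-x^\star\rangle+A'\langle g,w-c\rangle+\frac{a^2}2\|g+e\|^2 .$$
Since $a^2\lambda_h=A'$ and $a\lambda_h=1/h$,
$$A'\langle g,w-c\rangle+\frac{a^2}2\|g\|^2=\frac{a^2}2\|\nabla P_0(w)\|^2-\frac{\|w-c\|^2}{2h^2}.$$
Lemma A.3 gives $\|\nabla P_0(w)\|\le\bar\delta$, so $\|g\|\le\lambda_h\|w-c\|+\bar\delta$. Hence
$$a^2\langle g,e\rangle+\frac{a^2}2\|e\|^2\le\frac{\|w-c\|^2}{4h^2}+\frac52a^2\bar\delta^2 .$$
Combining these bounds proves the claim. ∎

**Lemma A.5 (Far rejection).** If the attempt at $h^+$ is rejected as far, then $h^->0$, and the last term in Lemma A.4 is at most $-1/(64N)$.

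*Proof.* Use superscripts $\pm$ for the two attempts, with $\lambda^\pm=\lambda_{h^\pm}$. Taking $y=c^+$ in (6) gives $\lambda^+r/2\le1+\bar\delta$. By (1), $\lambda^+\le3/r$, and hence $(h^+)^2\ge r\epsilon/48$.

A sufficiently small $\tau=e^{-\Theta(p)}$ therefore ensures
$$h^->0,\qquad|\lambda^--\lambda^+|\le\lambda^+/32,\qquad\|c^--c^+\|\le r/64 .$$
It follows that $w^-\in X^+$ and $\|\nabla P_0^+(w^-)\|\le\lambda^+r/16$.

Suppose that $\|w^+-w^-\|\ge r/8$. Then (6) and the $\lambda^+$-strong convexity of $P_0^+$ would give $\|w^+-w^-\|\le3r/32$, a contradiction. Thus
$$\|w^--c^-\|\ge r/2-r/8-r/64\ge r/4 .$$
The claim follows from $h^-\le1/N$ and $N^2r^2\ge1/N$. ∎

The next lemma is the one that uses the shape of the noise.

**Lemma A.6 (Shaping step).** Every update of $\Theta$ decreases $\Phi$ by at least $1/(2N)$.

*Proof.* Let $A,\lambda,\mu,M,Q$ refer to the test that produced the witness $u$. At the time of the update, the weight is some $A'\in[A,2A]$, and $x$ is within distance $r$ of that test's center. Put
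$$b=u^\top e^\Theta u\ge1,\qquad m=u^\top Mu=\lambda(b-1)+\mu,\qquad \kappa=\frac{\eta\rho^2A}{2p}.$$
The heat equation and the Golden–Thompson inequality give, respectively,
$$\frac{d}{dt}F_{\Theta+tuu^\top}(x)=-\frac{\rho^2}{2p}\,u^\top\nabla^2F_{\Theta+tuu^\top}(x)\,u,$$
$$\operatorname{tr}e^{\Theta+tuu^\top}\le\operatorname{tr}e^\Theta+(e^t-1)b .$$
By Lemma A.1, the curvature $u^\top\nabla^2F_{\Theta+tuu^\top}(x)u$ lies in $[Q/2-\mu,\,2Q]$ for $|t|\le\eta$.

*Sharp witness.* By (2), $Q\ge20m$, so the curvature is at least $9m$. Also $e^\eta-1\le2\eta$, and $\mu\ge\lambda/2$ implies $\lambda\le\lambda b\le2m$. The change of $\Phi$ is thus at most
$$\kappa(-9m+2\lambda b)\le-5\kappa m\le-\kappa\lambda .$$

*Flat witness.* By (2), $m\ge20Q$. Hence $\lambda b\ge m-\mu\ge19Q$, while $\lambda\le2\mu\le2Q$. Since $1-e^{-\eta}\ge\eta/2$, subtracting $\eta uu^\top$ changes $\Phi$ by at most
$$\kappa(4Q+\lambda-\lambda b/2)\le-\tfrac72\kappa Q\le-\kappa\lambda .$$
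Taking the positive part then shrinks $\Sigma_\Theta$, which cannot increase $F_\Theta$ by Jensen's inequality. It cannot increase the trace term either, because $e^t-1-t\ge0$ with equality at $t=0$.

In both cases the decrease is at least $\kappa\lambda=N^2r\rho/2\ge1/(2N)$. ∎

### A.1 Main proof of Theorem 4.2

Stop the run after $I=\lceil N\log(8/\epsilon)\rceil+\lceil768N\rceil+1$ iterations, or if $\Theta\preceq(p/2-1)I$ fails. Each iteration makes $O(p)$ attempts, so the stopped run uses $O(Np^5)$ rounds.

**Gradient errors.** Hoeffding's inequality for vectors (Pinelis, 1994) states that the mean of $K$ independent centered vectors of norm at most $2$ exceeds $\delta$ in norm with probability at most $2e^{-K\delta^2/8}$. For large $C'$ we have $K\delta^2\ge16p$. For large $C$, all errors are therefore at most $\delta$ with probability at least $0.95$.

Throughout the run $A\le16/\epsilon$. Hence
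$$\sum a^2\le\frac{256}{\epsilon^2N},\qquad 3\bar\delta^2\sum a^2\le1 .$$
The terms $a\langle e,z-x^\star\rangle\,\mathbf 1\{\|z-x^\star\|^2\le24\}$ are martingale differences, because step (b) uses a fresh round. Their total variance is at most $24\cdot256/(KN\epsilon^2)\le1/20$. By Doob's maximal inequality, all their partial sums have absolute value at most $1$ with probability at least $0.95$. We work on the intersection of these two events.

**Induction.** Initially $\Phi\le3/2+\epsilon/2$. Let $j$ count the iterations so far in which Attempt$(1/N)$ was rejected. Each such iteration ends with a far rejection or a witness at $h^+$. As long as the three standing conditions hold, Lemmas A.4–A.6 give
$$0\le\Phi\le4+\frac{A\epsilon}2-\frac j{64N}\le12.\tag{7}$$

This bound restores the conditions for the next iteration. It gives $\|z-x^\star\|^2\le24$. Every new $x$ is within $r$ of a convex combination of the old $x$ and $z$, so $\|x-x^\star\|\le5+rI$. Each eigenvalue $t$ of $\Theta$ satisfies $e^t-1-t\le24p/\rho^2$, so $t\le p/2-1$ for large $C$.

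**Termination.** By (7), $j\le768N$. Every other iteration multiplies $A$ by at least $e^{1/N}$. The loop therefore reaches $A\ge8/\epsilon$ within $I$ iterations. At that point,
$$f(x)-f^\star\le\frac\Phi A\le\frac4A+\frac\epsilon2\le\epsilon .$$
The number of rounds is $O(Np^5)$, as claimed. ∎

For adversarial errors, take $N=r^{-2/3}$. If every error is at most $\min\{\delta,\epsilon/80\}$, then $\sum a|\langle e,z-x^\star\rangle|\le1$ directly, and the same proof applies.

## B Proofs of the Lower Bounds

### B.1 Main proof of Theorem 4.4

**The instance.** Put $\Delta=4\epsilon$. For a small absolute constant $c_0$, let
$$m=\Big\lfloor\min\Big\{c_0\sqrt{\tfrac{d}{\log(2Kd)}},\ \tfrac1{8\Delta^2}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{(m\Delta^2)^{-1/3},\ \tfrac d{4m}\Big\}\Big\rfloor .$$
The hypotheses give $m\ge1$ and $n\ge2$.

Label $mn$ *chain coordinates* as $x_{j,i}$, with $j\le n$ and $i\le m$, and order them lexicographically. Let $V_t$ be the span of the first $t$ of them. Let $W$ be the span of the remaining $d-mn\ge3d/4$ coordinates, with projection $\Pi_W$.

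With the constant $x_{0,m}=(n+1)\Delta$ and slopes $s_i=1-\frac{i-1}{2m}$, define
$$\ell_{j,i}(x)=s_i(x_{j-1,m}-x_{j,i}-\Delta),\qquad f(x)=\tfrac1{\sqrt2}\max\Big\{\|\Pi_Wx\|,\ \max_{j,i}\ell_{j,i}(x)\Big\}.$$
This function is convex, nonnegative and $1$-Lipschitz. It vanishes at the point with $\Pi_Wx=0$ and $x_{j,i}=(n+1-j)\Delta$, whose squared norm is at most $mn^3\Delta^2\le1$. The oracle returns a subgradient of the first maximizing term, with the norm term listed first.

**At most one coordinate is revealed per round.** Write $\omega=\|\Pi_Wx\|$ and $\beta=1/(8m)$. Suppose that
$$\text{every chain coordinate after the first }t\text{ has absolute value at most }\beta\omega.\tag{8}$$
We claim that the returned subgradient lies in $W\oplus V_{t+1}$. Let $(j,i)$ be coordinate number $t+1$.

For $j'>j$ we have $\ell_{j',i'}\le2\beta\omega\le\omega$, so that term is not selected.

Next let $i'>i$, suppose $\ell_{j,i'}>\omega$, and put $v=x_{j-1,m}-\Delta$. Then $v\ge\omega/2$, and
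$$\ell_{j,i}-\ell_{j,i'}\ge\frac v{2m}-2\beta\omega\ge0 .$$
So $\ell_{j,i'}$ is not selected either. This proves the claim.

**Condition (8) is likely.** Suppose all gradients from the first $t\le d/8$ rounds lie in $W\oplus V_t$. For a given worker, $S=S_{t+1}^k$ then has dimension at most $2t$ and is orthogonal to the later chain coordinates. The subspace $U=W\cap S^\perp$ has dimension $d'\ge d/2$.

The component of the next query $x$ in $S^\perp$ is rotation invariant. If it vanishes, (8) holds. Otherwise, the ratio of any later chain coordinate to $\|\Pi_Ux\|$ is distributed as $Z/\chi_{d'}$. Here $Z$ is standard normal and $\chi_{d'}$ is an independent chi variable. We have $\|\Pi_Ux\|\le\omega$ and
$$\Pr(|Z|>\beta\chi_{d'})\le2\,\mathbb Ee^{-\beta^2\chi_{d'}^2/2}=2(1+\beta^2)^{-d'/2}\le2e^{-d/(512m^2)} .$$
Take a union bound over at most $Kd^2$ triples of worker, round and coordinate. For small $c_0$ and $T\le d/8$, the output after $T$ rounds lies in $W\oplus V_T$ with probability at least $0.9$.

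**Conclusion.** If $f(x)\le\epsilon$, then $x_{j-1,m}-x_{j,m}\le\Delta+2\sqrt2\,\epsilon<2\Delta$ for all $j$. Hence $x_{j,m}>0$ at $j=\lfloor n/2\rfloor$. Since $m\lfloor n/2\rfloor\le d/8$, success with probability $1/2$ requires
$$T\ge m\lfloor n/2\rfloor=\Omega\big(\min\{m^{2/3}\epsilon^{-2/3},d\}\big).$$
Substituting the value of $m$ gives the theorem. ∎

### B.2 Main proof of Theorem 4.6

**The instance.** Put $L=\log(d/\delta)$. For a small absolute constant $c_0$, let
$$n=\lfloor c_0\sqrt{d/L}\rfloor,\qquad k=\Big\lfloor\min\Big\{(64n\epsilon^2)^{-2/5},\ \frac d{4n}\Big\}\Big\rfloor,\qquad\gamma=\frac{4\epsilon}n .$$
For large $C_0$, we have $n\ge64$ and $k\ge2$.

Identify $\mathbb R^2$ with $\mathbb C$. Split $x$ into blocks $x^1,\dots,x^n\in\mathbb C^k$ and a remainder $x^W$ of real dimension at least $d/2$. Let $D$ be the difference operator $(Dy)_a=y_a-y_{a+1}$ for $a<k$. Define
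$$\varphi(y)=\|Dy\|-k^{-3/4}\operatorname{Re}y_1,$$
$$f(x)=\tfrac13\max\Big\{\|x^W\|-2n\gamma,\ \max_{j\le n}\big(\varphi(x^j)-j\gamma\big)\Big\}.$$
The function $\varphi$ is convex and $3$-Lipschitz, so $f$ is convex and $1$-Lipschitz.

The minimum $-2n\gamma/3$ is attained when $x^W=0$ and every block coordinate equals $2n\gamma k^{3/4}$. This point has squared norm $64n\epsilon^2k^{5/2}\le1$. Every point with $x^n=0$ has error at least $n\gamma/3>\epsilon$.

Order the complex coordinates block by block. Suppose the center $y$ is supported on the first $t$ of them, and let coordinate $t+1$ be position $a_0$ of block $j$. By symmetry, the smoothed gradient has no $W$-component. We bound its other unseen components.

**Later blocks.** Let $Z'$ denote one block of $Z$, and put $s^2=\mathbb E\|DZ'\|^2=4(k-1)$. Since $y^j_k=0$, we have $|y^j_1|\le\sqrt k\,\|Dy^j\|$. The Gaussian Poincaré inequality bounds the variance of $\|D(y^j+\sigma Z')\|$ by $4\sigma^2$. Thus
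$$\begin{aligned}\mathbb E\varphi(y^j+\sigma Z')&\ge\sqrt{\|Dy^j\|^2+\sigma^2s^2}-2\sigma-k^{-1/4}\|Dy^j\|\\&\ge\sigma s\sqrt{1-k^{-1/2}}-2\sigma\ \ge\ \sigma(s-4).\end{aligned}$$
For a later block, $\mathbb E\varphi(\sigma Z')\le\sigma s$.

By Gaussian concentration, with probability at least $1-\delta/2$, all these values are within $6\sigma\sqrt L$ of their means and $\|Z^W\|\ge\sqrt d/2$. On this event no later block attains the maximum:

- If $\sigma\le8n\gamma/\sqrt d$, then $\sigma(4+12\sqrt L)<\gamma$ for small $c_0$. Block $j$ therefore exceeds every later block.
- Otherwise the norm term is at least $\sigma\sqrt d/4$. Every later term is below $\sigma(s+6\sqrt L)\le\sigma\sqrt d/4$.

The part of the smoothed gradient in later blocks thus has norm at most $\delta/2$.

**The current block.** Write $Y=y^j+\sigma Z'$. The angles $\vartheta_b=\arg(Y_{b+1}/Y_b)$, for $a_0\le b<k$, are independent and uniform on $(-\pi,\pi]$. They are also independent of all moduli, of $Y_1,\dots,Y_{a_0}$, and of the coordinates outside the block. Every term in the definition of $f$ is unchanged when the sign of any $\vartheta_b$ is flipped.

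For $a\ge a_0+2$, the gradient in coordinate $a$ is a linear combination of $Y_a$ and its neighbors. The coefficients are unaffected by these sign flips. The gradient therefore has the form
$$\Xi\prod_{b=a_0}^{a-2}e^{\mathrm i\vartheta_b},$$
where $|\Xi|\le1$ and $\Xi$ does not depend on the signs of $\vartheta_{a_0},\dots,\vartheta_{a-2}$.

Averaging over these signs replaces each factor by $\cos\vartheta_b$. The expectation thus has modulus at most $(2/\pi)^{a-a_0-1}$. For some $m=O(L)$, the coordinates $a\ge a_0+m$ together have norm at most $\delta/2$.

**Conclusion.** The oracle may truncate the smoothed gradient to the first $t+m$ coordinates. After $T$ rounds, the output is then supported on the first $Tm$ coordinates. Error at most $\epsilon$ requires $Tm>(n-1)k$, which gives
$$T=\Omega\big(\min\{n^{3/5}\epsilon^{-4/5},d\}/L\big).$$
Substituting $n=\Theta(\sqrt{d/L})$ proves the theorem. ∎
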